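# From Context to Complexity: A Tight Memory–Query Tradeoff in Uniform Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler can keep earlier predictions in addition to its current state. We determine how many denoiser calls this *persistent context* saves on a family of sources made of independent token pairs. The sampler may use any update rule, but only $m$ bits survive each call apart from the model input. For length $L$, vocabulary size at least $L$, and average denoiser error $\varepsilon$, the optimal number of calls is
$$\sqrt{\frac{L}{m+\log(1/\varepsilon)}}$$
up to logarithmic factors. In particular, keeping one prediction per position for one call reduces the cost from nearly $\sqrt L$ to $O(\log L)$. At inverse-polynomial error, every sampler with polylogarithmically many calls needs nearly $L$ bits of context. The main obstacle to a lower bound is that a revisable state can itself store information. We overcome it with a general reduction: if a single call on a training input permits little progress, then a denoiser that is wrong on very few inputs imposes the same limit at every call. The reduction also applies to Gaussian diffusion, where few-step sampling needs nearly linear memory even for well-conditioned Gaussian targets.

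## 1 Introduction

Uniform-state diffusion generates a sequence by repeatedly showing a noisy state to a denoiser and revising that state (Sahoo et al., 2025). Its standard samplers discard each prediction after using it. Anonymous (2026) introduced COMMITTED, which keeps selected predictions visible to a frozen denoiser over later calls. That work shows that such context produces updates unavailable to adaptive top-$p$. It also gives a two-token example in which context lowers the terminal total-variation error from $0.0314$ to $0.0305$.

These results compare context with particular update rules. A different rule might achieve the same effect without storing anything, since the exact reverse process is Markov. Is there anything that a sampler with context can do quickly and that no sampler without it can? If so, how much must be stored?

We study these questions by treating context as a computational resource. The sampler chooses its model inputs and noise levels freely and performs unlimited computation between calls. We count only the calls and the bits retained outside the model input.

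A lower bound in this model must handle an immediate loophole. The input holds $L\log_2 V$ bits, where $V$ is the vocabulary size, and at high noise most of its tokens are expendable. A sampler could write its cache into them. Training, however, controls the denoiser only on average over noisy data, and we show that this limits how much useful information the input can carry. There are three contributions.

**Lower bound (Section 3).** We reduce memory lower bounds to the analysis of a single call, for an arbitrary noise process. On hidden-pair sources this gives $N^2\,(m+\log(1/\varepsilon))=\widetilde\Omega(L)$ for every $N$-call sampler. Below this threshold, a constant fraction of the generated pairs are invalid.

**Matching samplers (Section 4).** One sampler attains the bound by storing a short sketch of the previous predictions. Another attains it with no context and a more accurate denoiser. On this family, $m$ bits of context are therefore worth a factor $2^{\widetilde\Theta(m)}$ in denoiser error.

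**Gaussian diffusion (Section 5).** For well-conditioned Gaussians in dimension $L$, the reduction gives $N^4\,(m+\log(L/\varepsilon))=\Omega(L)$, even when the state has infinite precision. A constant number of stored vectors permits $O(\log L)$ calls.

## 2 Persistent Context as a Bounded Resource

Let $\mathcal S$ be a vocabulary of size $V$ and $[L]=\{1,\dots,L\}$. Logarithms are natural unless a base is shown. The letter $C$ denotes a sufficiently large absolute constant.

### 2.1 Heads and samplers

Draw $X$ from a data law $q_0$ on $\mathcal S^L$, and independently replace each token by a uniform token with probability $\alpha$. Call the result $U$ and its law $q_\alpha$, and write $\rho=1-\alpha$. The population target of the denoiser is the leave-one-out (LOO) head (Gourevitch et al., 2026),
$$h^i_\alpha(a\mid u)=\mathbb P(X^i=a\mid U^{-i}=u^{-i}).$$
A head $\hat h$ is *$\varepsilon$-accurate* if, for every $\alpha$,
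$$\mathbb E_{U\sim q_\alpha}\sum_{i\in[L]}D_{\rm KL}\big(h^i_\alpha(\cdot\mid U)\,\big\|\,\hat h^i_\alpha(\cdot\mid U)\big)\le\varepsilon. \tag{1}$$
The head is a fixed deterministic function of the level and input. One call returns all $L$ of its distributions.

An *$(N,m)$-sampler*, with $N\ge1$, maintains a visible input $U_j\in\mathcal S^L$ and a register $W_j\in\{0,1\}^m$. It consists of an initial law for $(U_1,W_1)$, noise levels $\alpha_j(w)$, and arbitrary Markov kernels $\Gamma_j$:
$$(U_{j+1},W_{j+1})\sim\Gamma_j\big(\cdot\mid U_j,\;W_j,\;\hat h_{\alpha_j(W_j)}(\cdot\mid U_j)\big),\qquad j=1,\dots,N. \tag{2}$$
Its output is $U_{N+1}$. The sampler may be designed for a family of sources, but learns which member it faces only through its calls. Fresh randomness and the call index are free. Everything else that persists, including a reused random seed or an adaptively chosen level, belongs to the register.

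Ancestral sampling has $m=0$. So do its variants with temperature, top-$p$, confidence thresholds, Gibbs correctors or $\Psi$-updates (Deschenaux et al., 2026), provided their choices use only the current input and head. Joint updates of the positions are also allowed. For COMMITTED, the register holds the cached positions, their lifetimes, the mutable tokens beneath their labels, and the record of earlier selections.

### 2.2 Hidden-pair sources

Let $L$ be even and $V\ge L$. Split the vocabulary into two *bits* $\{0,1\}$ and a set $R$ of $r=V-2$ *rare* tokens, with unigram law
$$\mu(0)=\mu(1)=\tfrac12(1-L^{-2}),\qquad \mu(a)=\frac1{rL^2}\quad(a\in R).$$
A parameter $\theta$ consists of a perfect matching $i\leftrightarrow i'$ of the positions and bijections $\sigma_i$ of $\mathcal S$. Each $\sigma_i$ preserves $\{0,1\}$ and $R$, and $\sigma_{i'}=\sigma_i^{-1}$. Under $q_0^\theta$, the pairs are independent, each token has law $\mu$, and $X^i=\sigma_i(X^{i'})$.

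Call $c^i(u)=\sigma_i(u^{i'})$ the *prediction* at position $i$. Bayes' rule gives
$$h^i_\alpha(\cdot\mid u)=\gamma\,\delta_{c^i(u)}+(1-\gamma)\mu,\qquad \gamma=\frac{\rho\,\mu(c^i(u))}{\rho\,\mu(c^i(u))+\alpha/V}. \tag{3}$$
We use this formula for every input, including at $\alpha=0$.

In a sequence $u$, a pair is *empty* if both tokens are rare and *half-filled* if exactly one is a bit. A pair of bits is *valid* if $u^i=c^i(u)$ and *broken* otherwise. The values $(u^i,c^i(u))$ determine the type of the pair containing $i$. Under $q_0^\theta$, all pairs are valid with probability at least $1-1/(2L)$.

### 2.3 The tradeoff

**Theorem 1 (Memory–query tradeoff).** *Let $L\ge C$ be even, $V\ge L$, $m\ge0$ and $0<\varepsilon<1$. Put*
$$b=m+\log\frac{L\log V}{\varepsilon}.$$

*(a) If $N\le C^{-1}\sqrt{L/b}$, then for every $(N,m)$-sampler there are a hidden-pair source and an $\varepsilon$-accurate head such that, with probability at least $1-\varepsilon$, at least $L/16$ output pairs are not valid. In particular, the total-variation error is at least $1-\varepsilon-1/(2L)$.*

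*(b) If $\varepsilon\le L^{-9}$ and $b\ge C\log L\log V$, there is an $(N,m)$-sampler with*
$$N\le C\left(\sqrt{\frac{L\log V}{b}}+\log L\right)$$
*whose total-variation error is at most $C/\sqrt L$ for every hidden-pair source and every $\varepsilon$-accurate head.*

| Context | Head error $\varepsilon$ | Optimal number of calls |
|---|---|---|
| none | $L^{-9}$ | $\Omega(\sqrt{L/\log L})$ |
| none | $\exp(-L^a)$ | $\widetilde\Theta(L^{(1-a)/2})$ |
| $L^a$ bits | $L^{-9}$ | $\widetilde\Theta(L^{(1-a)/2})$ |
| one label per position | $L^{-9}$ | $O(\log L)$ |

Table 1: Consequences of Theorem 1 for $L\le V\le L^{O(1)}$, fixed $0<a<1$, and a fixed total-variation tolerance in $(0,1)$. Tildes hide powers of $\log L$.

Part (a) concerns validity, so it also applies to samplers that give up diversity to improve quality.

## 3 Why the State Cannot Replace the Cache

We first state a reduction that does not depend on the noise process, then verify its hypothesis for hidden pairs. Proofs are in Appendices A and B.

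### 3.1 From one call to many

Let $\theta$ be a random source parameter. At each level $\tau$, it determines a training law $q^\theta_\tau$ and an exact answer $h^\theta_\tau(u)$. Fix a *default answer* that does not depend on $\theta$. Samplers are defined as in (2), and their output is assigned an additional level $\star$. All objects are assumed measurable.

Choose *typical sets* $A^\theta_\tau$, a set $A^\theta_\star$ of successful outputs, and a real-valued *progress* $\phi^\theta(\tau,u)$ with $\phi^\theta(\star,\cdot)=D$. Given $\Delta>0$, say that $(\tau',u')$ *leaps from* $x$ if
$$u'\in A^\theta_{\tau'}\qquad\text{and}\qquad\phi^\theta(\tau',u')>x+\Delta. \tag{4}$$
Here $\tau'=\star$ is allowed.

**Theorem 2 (One-call barriers imply memory lower bounds).** *Suppose that:*

*(i) $q^\theta_\tau(A^\theta_\tau)\ge1-\eta$ for every $\theta$ and $\tau\ne\star$.*

*(ii) Every fixed $(\tau',u')$ leaps from $0$ with probability at most $\eta$.*

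*(iii) For every $\tau\neq\star$, if $U\sim q^\theta_\tau$ and $(\tau',U')$ is generated from $(U,h^\theta_\tau(U))$ by any kernel not depending on $\theta$, then $(\tau',U')$ leaps from $\phi^\theta(\tau,U)$ with probability at most $\eta$.*

*The probabilities in (ii) and (iii) include the draw of $\theta$. Let $(N+1)\Delta<D$ and $\beta=4(N^32^m\eta)^{1/2}$. Then, for every $(N,m)$-sampler, there are a parameter $\theta$ and sets $B_\tau$ with $q^\theta_\tau(B_\tau)\le\beta$ for all $\tau\neq\star$, with the following property. If the head gives the default answer on $B_\tau$ and is exact elsewhere, the sampler succeeds with probability at most $\beta$.*

**Mechanism.** Hypothesis (iii) concerns inputs drawn from the training law, whereas the sampler may choose inputs that encode everything it has learned. We do not try to recognize the encoding. We place an input in $B_\tau$ whenever an exact answer there would give this sampler an appreciable chance of leaping, for some call index and register value. By (iii), such inputs are rare under the training law, so the head can be wrong on all of them.

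The register enters through a union bound and costs a factor $2^m$. The input enters through an average, and its size does not appear.

### 3.2 What one call can achieve

For hidden pairs, draw $\theta$ uniformly and use $\mu$ at every position as the default answer. Given $\ell\ge1$, call an input typical if it has at most $\ell$ broken pairs. Its progress is its number of nonempty pairs. An output is successful if fewer than $L/16$ of its pairs are not valid, and $D=L/4$.

**Proposition 3 (A birthday barrier).** *For $1\le\ell\le L/32$, the hypotheses of Theorem 2 hold with $\Delta=32\sqrt{\ell L}$ and $\eta=e^{4-\ell}$.*

One answer identifies the positions that lie in empty pairs, but does not identify their partners. Writing bits at $a$ of these positions fills both ends of order $a^2/L$ pairs or more. Each such pair is broken with probability $1/2$. Keeping the next input typical therefore requires $a=O(\sqrt{\ell L})$.

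## 4 How Stored Predictions Prevent Conflicts

We now construct the samplers for Theorem 1(b). Both select positions in empty pairs to receive fresh bits. A *conflict* occurs when both positions of one pair are selected. An integer $k\ge4\log L$ bounds the number of conflicts per step with high probability. Proofs are in Appendix C.

### 4.1 A common schedule

Define a reference law $Q_\rho$ as follows. Draw a sequence from $q^\theta_0$ conditioned on all pairs being valid. Independently keep each token with probability $\rho$, and otherwise replace it by a uniform rare token.

Both samplers start from a uniform string in $R^L$, with $\rho=L^{-3/2}$. Set $\chi=0$ for the first sampler and $\chi=1/2$ for the second. At each step, with $\alpha=1-\rho$, define
$$\lambda_*=\min\left\{\frac14,\ \sqrt\rho,\ \frac1\alpha\sqrt{\frac{k}{4L}}\right\},\qquad\lambda=\frac{\lfloor r\lambda_*\rfloor}{r}, \tag{5}$$
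$$\alpha'=\alpha\sqrt{(1-\lambda)^2+(1-\chi)\lambda^2},\qquad\rho'=1-\alpha',\qquad f=\frac{\rho'^2-\rho^2-\chi\alpha^2\lambda^2}{2\rho\alpha}. \tag{6}$$
The step calls the head at level $\alpha$ and then replaces $\rho$ by $\rho'$. Sampling stops once $\alpha\le L^{-2}$. This schedule is deterministic and uses no memory. Predictions are read from the head as
$$\hat c^i(u)=\arg\max_a\{\hat h^i_\alpha(a\mid u)-\mu(a)\}. \tag{7}$$

### 4.2 Detecting conflicts with a cache

Fix $T\subset R$ with $|T|=r\lambda$. Let $\pi$ cyclically permute $T$ and fix every other token. From the state $u$, the *cache sampler* performs four operations.

1. Select $I=\{i:u^i\in T\}$. Call the head at $u$ and store the predictions on $I$.
2. Apply $\pi$ to every token and call the head again. The set $I$ is unchanged. Release every position of $I$ whose prediction has changed.
3. Write an independent fair bit at each remaining position of $I$ that lies in an empty pair. In each previously half-filled pair, replace the rare token by its prediction with probability $f$.
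4. Redraw every remaining rare token uniformly from $R$, and clear the cache.

A selected position's prediction changes exactly when its partner is also selected. The second operation therefore releases precisely the conflicts.

If there are at most $k$ conflicts, the two prediction vectors differ in at most $2k$ entries. It suffices to store a linear sketch of $O(k\log V)$ bits from which this difference can be recovered. Every stored bit is discarded after the next call.

### 4.3 Repairing conflicts with a more accurate head

The *repair sampler* has no register and uses one call per step. It reads the pair types and erases every broken pair, treating it as empty. Each position in an empty pair then independently receives a fair bit with probability $\lambda$. Previously half-filled pairs are completed with probability $f$, and all positions left without a bit receive fresh uniform rare tokens.

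This sampler shows broken pairs to the denoiser. Such inputs have low training probability, so it needs a much smaller average error.

**Proposition 4 (Two matching samplers).** *Let $L\ge C$ and $k\ge4\log L$. Both samplers use $O(\sqrt{L/k}+\log L)$ calls. They have total-variation error $O(L^{-1/2})$ under the following respective conditions:*

- *the cache sampler has $m\ge12k\log V$ and $\varepsilon\le L^{-9}$;*
- *the repair sampler has $m=0$ and $\varepsilon\le V^{-15k}$.*

## 5 Memory in Gaussian Diffusion

A continuous state can store arbitrarily many bits in its digits. Theorem 2 still applies, because it never counts states.

Let $q_0=\mathcal N(0,\Sigma)$ on $\mathbb R^L$, with $I\preceq\Sigma\preceq3I$. At added variance $\tau\ge0$, the training law is $q_\tau=\mathcal N(0,\Sigma+\tau I)$ and the score is $s_\tau(u)=-(\Sigma+\tau I)^{-1}u$. Call $\hat s$ $\varepsilon$-accurate if $(1+\tau)\,\mathbb E_{q_\tau}\|\hat s_\tau-s_\tau\|^2\le\varepsilon$ for all $\tau$. Samplers have the form (2), with exact real inputs $U_j\in\mathbb R^L$.

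**Theorem 5 (Few-step Gaussian sampling needs memory).** *Let $L\ge C$ be divisible by three, $0<\varepsilon<1$, and $b=m+\log(L/\varepsilon)$.*

*(a) If $N\le C^{-1}(L/b)^{1/4}$, every $(N,m)$-sampler has total-variation error at least $1-\varepsilon$ for some such $\Sigma$ and some $\varepsilon$-accurate score.*

*(b) If $\varepsilon\le L^{-30}$, a sampler with $O(\log L)$ calls and $O(L\log L)$ register bits has error $O(1/L)$ for every such $\Sigma$ and every $\varepsilon$-accurate score.*

**Mechanism.** Take three randomly oriented eigenspaces. One call reveals two directions, the input and its score, and everything orthogonal to them acts like isotropic noise. A convexity inequality shows that these ingredients cannot produce the three variances required at a substantially lower noise level. Stored vectors allow higher-degree polynomials in $\Sigma$ to be assembled. Appendix D gives the proof.

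## 6 Related Work

**Prediction reuse.** Our question and the separation between visible input and retained information come from Anonymous (2026). Self-conditioning reuses predictions through training (T. Chen et al., 2023). Testing whether candidate tokens affect one another's predictions is an existing approach to parallel decoding (Azangulov et al., 2025; Oved & Wolf, 2026). The cache sampler combines such a test with standard syndrome-based recovery of a sparse difference (see Dodis et al., 2008), and arranges for both inputs to have the same law.

**Query complexity of diffusion.** Xun & Price (2026) prove a nearly $\sqrt L$ lower bound for Gaussian diffusion using accurate scores that are uninformative away from a typical region. Our use of a default answer follows this idea. S. Chen & Wang (2026) obtain matching bounds for random codes in uniform diffusion and separate noise processes. F. Chen et al. (2026) and Wang & Zhang (2026) determine the worst-case tradeoff between queries and score error in Gaussian diffusion. These lower bounds allow unlimited memory and thus do not measure its benefit. Our sources admit $O(\log L)$ calls when memory is available. Dmitriev et al. (2026) give a lower bound specific to $\tau$-leaping, while Liu (2026) studies the bits supplied by a score oracle for Gaussian targets. We know of no earlier tradeoff between denoiser calls and retained bits.

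**Time–space tradeoffs.** Bounding progress from each memory configuration and taking a union bound goes back to Borodin & Cook (1982). Marsden et al. (2022) prove memory–query tradeoffs for convex optimization. The additional step in Theorem 2 is to leave the large visible state out of the union bound and charge its exceptional values to the training error. Hidden matchings and their birthday bound are familiar from communication complexity (Bar-Yossef et al., 2004). Theorem 5(b) adapts the known polynomial-approximation method for Gaussian sampling (Chewi et al., 2023).

## 7 Discussion and Conclusion

Persistent context can reduce the number of denoiser calls exponentially, relative to every update rule without it. On hidden pairs, the optimal cost is determined, up to logarithms, by the number of retained bits plus the number of bits of denoiser accuracy. A lifetime of one call is enough to attain it.

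The lower bounds are worst-case statements under an average-error guarantee. The constructed head depends on the sampler and need not be efficiently computable or LOO-invariant. Some error is necessary on this family, since the repair sampler uses $O(\log L)$ calls with an exact head. The fast samplers exploit the structure of their sources, and our results do not establish a speedup for COMMITTED on trained checkpoints. The optimal tradeoff for bounded vocabularies and the optimal exponent in Theorem 5 remain open.

## References

Anonymous. From truncation to commitment: Persistent context in uniform discrete diffusion. Manuscript under review, 2026.

I. Azangulov, T. Pandeva, N. Prasad, J. Zazo, and S. Karmalkar. Parallel sampling from masked diffusion models via conditional independence testing. arXiv preprint, 2025.

Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis. Exponential separation of quantum and classical one-way communication complexity. *STOC*, 2004.

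A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 1982.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

T. Chen, R. Zhang, and G. Hinton. Analog bits: Generating discrete data using diffusion models with self-conditioning. *ICLR*, 2023.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

J. Deschenaux, C. Gulcehre, and S. S. Sahoo. The diffusion duality, chapter II: Ψ-samplers. *ICLR*, 2026.

D. Dmitriev, Z. Huang, and Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008, 2026.

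Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM Journal on Computing*, 2008.

S. Gourevitch, Y. Janati, D. Shariatian, U. Simsekli, E. Moulines, E. P. Xing, and A. Durmus. Uniform diffusion models revisited: Leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.

J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

T. Oved and L. Wolf. Measured coupling for parallel decoding in diffusion language models. arXiv:2611.08307, 2026.

S. S. Sahoo, J. Deschenaux, A. Gokaslan, G. Wang, J. T. Chiu, and V. Kuleshov. The diffusion duality. *ICML*, 2025.

S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

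Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A The Reduction to One Call

*Proof of Theorem 2.* We may assume $\beta<1$. Write $\tau_j(w)$ for the sampler's levels, with $\tau_{N+1}=\star$. Along a run, abbreviate $\tau_j=\tau_j(W_j)$.

**Blind continuations.** Fix $j\in[N]$, a register value $w$, and an input $u$. Start the sampler at call $j$ from $(u,w)$. Answer that call exactly and give the default answer at every later call. In this *blind continuation*, let $p^\theta_{j,w}(u)$ be the expected number of indices $k\in\{j+1,\dots,N+1\}$ at which $(\tau_k,U_k)$ leaps from $\phi^\theta(\tau_j(w),u)$.

For each fixed $k$, the pair $(\tau_k,U_k)$ is generated from $u$ and its exact answer by a kernel that does not depend on $\theta$. Hypothesis (iii) gives
$$\mathbb E_\theta\,\mathbb E_{U\sim q^\theta_{\tau_j(w)}}\,p^\theta_{j,w}(U)\le N\eta.$$
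Let $p_0^\theta$ be the expected number of leaps from $0$ in a full run that receives only default answers. That run is independent of $\theta$, so (ii) gives $\mathbb E_\theta\, p^\theta_0\le(N+1)\eta$. We can therefore fix $\theta$ such that
$$p^\theta_0+\sum_{j,w}\mathbb E_{U\sim q^\theta_{\tau_j(w)}}\,p^\theta_{j,w}(U)\le s:=3N^22^m\eta. \tag{8}$$
Since $\beta<1$, we have $\eta\le s\le\sqrt{Ns}\le\beta/2$.

**The head.** Put $t=\sqrt{s/N}$ and define
$$B_\tau=(A^\theta_\tau)^c\ \cup\bigcup_{(j,w):\,\tau_j(w)=\tau}\{u:p^\theta_{j,w}(u)>t\}.$$
Blind continuations do not refer to these sets, so the definition is not circular. It specifies one head even when the sampler revisits a level. By (i), (8) and Markov's inequality,
$$q^\theta_\tau(B_\tau)\le\eta+s/t\le\beta.$$

**The actual run.** Call $j\le N$ *informative* if $U_j\notin B_{\tau_j}$. Its *successor* is the next informative index, or $N+1$ if there is none.

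Condition on the history through an informative $(U_j,W_j)$. The actual run receives an exact answer at $j$ and default answers until the successor $k$. It can thus be coupled with the blind continuation so that the two agree through $(U_k,W_k)$. Consequently, the conditional probability that the successor leaps from $\phi^\theta(\tau_j,U_j)$ is at most $p^\theta_{j,W_j}(U_j)\le t$.

Likewise, the first informative index, or $N+1$ if none exists, leaps from $0$ with probability at most $p_0^\theta\le s$. The probability that any of these leaps occurs is at most $s+Nt\le\beta$.

Suppose that none occurs and the output is successful. Every informative input belongs to its typical set, and the output belongs to $A^\theta_\star$. By (4), progress then increases by at most $\Delta$ along each of at most $N+1$ links from $0$ to $D$. This contradicts $(N+1)\Delta<D$. □

## B The Lower Bound for Hidden Pairs

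### B.1 Two facts about the matching

Call the restriction of $\sigma_i$ to $\{0,1\}$ the *parity* of its pair.

**Lemma 6 (What one answer leaves unknown).** *Draw $\theta$ uniformly and $U\sim q^\theta_\alpha$, and put $c=c(U)$. Let*
$$E_1=\{i:U^i,c^i\in R,\ U^i=c^i\},\qquad E_2=\{i:U^i,c^i\in R,\ U^i\ne c^i\}.$$
*Each set is a union of pairs, and together they contain exactly the empty pairs. Given $(U,c)$, the matching on each set is uniform. Given also the matching, the parities of the empty pairs are independent and uniform.*

*Proof.* The first assertion holds because $U^i=\sigma_i(U^{i'})$ is equivalent to $U^{i'}=\sigma_{i'}(U^i)$.

Condition on the matching and all parities. The quadruples $(U^i,c^i,U^{i'},c^{i'})$ are then independent across pairs. For $x,y\in R$, writing $\mu_R=1/(rL^2)$,
$$\mathbb P(U^i=x,U^{i'}=y\mid\theta)=\rho^2\mu_R\mathbf 1\{x=\sigma_i(y)\}+2\rho\alpha\mu_R/V+\alpha^2/V^2.$$
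This does not depend on the parity. Since $\sigma_i|_R$ is a uniform permutation, the probability of a rare quadruple is unchanged when one permutation of $R$ is applied to $(U^i,c^i)$ and another to $(U^{i'},c^{i'})$. It therefore takes one value when both halves have equal entries and another when both have unequal entries.

The likelihood of $(U,c)$ is thus unchanged by rematching within $E_1$, rematching within $E_2$, or changing the parities of empty pairs. Bayes' rule completes the proof. □

**Lemma 7 (Many fresh bits break pairs).** *Give a set $E\subseteq[L]$ of even size a uniform perfect matching and independent uniform parities. Suppose a fixed sequence $y$ has bits at $a\ge4$ positions of $E$. Then the number $Z$ of its broken pairs in $E$ satisfies*
$$\mathbb P(Z\le\ell)\le\exp\{\ell-a^2/(64L)\}.$$

*Proof.* Repeat the following $\lceil a/4\rceil$ times: choose an unmatched bit position and reveal its partner and parity. Before each repetition, fewer than $a/2$ bit positions have been matched. At least $a/4$ other bit positions therefore remain available. Conditional on the earlier repetitions, the revealed pair is broken with probability at least $a/(8L)$. Hence
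$$\mathbb E e^{-Z}\le\big(1-(1-e^{-1})a/(8L)\big)^{a/4}\le e^{-a^2/(64L)}.$$
Markov's inequality gives the claim. □

### B.2 The one-call barrier and its consequence

*Proof of Proposition 3.* Under $q^\theta_\alpha$, a pair can be broken only if the noise has inserted a bit at one of its positions. This has probability at most $4/V$, and the pairs are independent. The number $Z$ of broken pairs satisfies $\mathbb Ee^Z\le\exp\{(e-1)2L/V\}\le e^4$, which proves (i).

For (iii), the answer (3) is a function of $c(U)$ at the fixed level. Condition on $(U,c(U))$ and on the generated $(\tau',y)$. The kernel does not depend on $\theta$, so the posterior remains the one in Lemma 6.

If $\tau'\ne\star$, a leap requires more than $\Delta$ pairs that were empty in $U$ to be nonempty in $y$. Then $y$ has more than $\Delta/2=16\sqrt{\ell L}$ bits in $E_1$ or in $E_2$. Whether this holds, and for which set, is determined by the conditioning. Lemma 7 bounds the probability that $y$ is typical by $e^{-3\ell}$.

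If $\tau'=\star$, a leap requires $\phi^\theta(\tau,U)<L/4$, so $U$ has $n>L/4$ empty pairs. Given the matching, these pairs are valid in $y$ independently, each with probability at most $1/2$. Success requires fewer than $L/16<n/4$ of them to be not valid. By Hoeffding's inequality, this has probability at most $e^{-n/8}\le e^{-L/32}\le e^{-\ell}$.

For (ii), apply the same two arguments with $E=[L]$ and the prior law of $\theta$. □

*Proof of Theorem 1(a).* Set $\ell=6b$. For sufficiently large $C$, the condition $1\le N\le C^{-1}\sqrt{L/b}$ implies
$$N\le L,\qquad\ell\le L/32,\qquad(N+1)\,32\sqrt{\ell L}<L/4.$$
Proposition 3 and Theorem 2 apply. For large $L$, the definition of $b$ gives
$$\beta\le4\big(L^32^me^{4-6b}\big)^{1/2}\le\frac{\varepsilon}{3L\log V}.$$
Every distribution $\nu$ on $\mathcal S$ satisfies $D_{\rm KL}(\nu\|\mu)\le\log(rL^2)\le3\log V$. The error (1) of the constructed head is therefore at most $3L\beta\log V\le\varepsilon$. The success probability is at most $\beta\le\varepsilon$, whereas $q^\theta_0$ gives the successful outputs probability at least $1-1/(2L)$. □

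## C Analysis of the Samplers

### C.1 The schedule

Throughout sampling, $\lambda_*\ge L^{-3/4}$. For large $L$, it follows that $r\lambda\ge2$ and $\lambda_*/2\le\lambda\le\lambda_*$. In particular, $\pi$ has no fixed point in $T$.

Put $g=\rho'-\rho$. Since $\lambda\le1/4$,
$$1-\lambda\le\frac{\alpha'}{\alpha}\le1-\lambda+\frac{\lambda^2}{2(1-\lambda)}\le1-\frac56\lambda,$$
so $\frac56\alpha\lambda\le g\le\alpha\lambda$. Now
$$f=\frac{2\rho g+g^2-\chi\alpha^2\lambda^2}{2\rho\alpha}.$$
This is nonnegative because $25/36>1/2$. It is at most $\lambda+\lambda^2/(2\rho)\le3/4$. Thus $f$ is a probability.

We have $g\ge\alpha\lambda_*/3$. Count the steps according to which term attains the minimum in (5).

- The first term shrinks $\alpha$ to at most $11\alpha/12$, which happens $O(\log L)$ times.
- The second requires $\rho\le1/16$ and at least doubles $\rho$, which happens $O(\log L)$ times.
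- The third increases $\rho$ by at least $\frac16\sqrt{k/L}$, which happens at most $6\sqrt{L/k}$ times.

The number of steps is therefore $J=O(\sqrt{L/k}+\log L)$, and $J\le L$ for large $L$.

### C.2 The ideal processes

In an *ideal process*, the initial state has law $Q_{L^{-3/2}}$, all predictions are exact, and the cache sampler identifies all conflicts. Its updates act independently on the pairs.

Under $Q_\rho$, a pair is empty, half-filled or valid with probabilities $\alpha^2$, $2\rho\alpha$ and $\rho^2$. It is uniform over the configurations of its type. We claim that this is the law at the beginning of every step. For the repair sampler, the claim refers to the state after broken pairs are replaced by uniform rare tokens.

Assume the claim at $\rho$. The two positions of an empty pair are selected independently with probability $\lambda$. For the cache sampler, this holds because their tokens are independent and uniform on $R$. Exactly one selection makes the pair half-filled. Two selections make it valid with probability $\chi$. Otherwise it is empty, either by release or after erasure of a broken pair. By (6), the new empty and valid probabilities are
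$$\alpha^2\{(1-\lambda)^2+(1-\chi)\lambda^2\}=\alpha'^2,\qquad\rho^2+2\rho\alpha f+\chi\alpha^2\lambda^2=\rho'^2.$$
The update is symmetric in the two positions, all new bits in empty pairs are fair, completion does not depend on the existing bit's value, and all rare tokens are redrawn. The configurations within each type therefore remain uniform. This proves the claim at $\rho'$.

The cache sampler's second input also has law $Q_\rho$, because $\pi$ preserves the uniform law on $R$.

The number of conflicts is binomial with mean $L\alpha^2\lambda^2/2\le k/8$. Hence
$$\mathbb P(\text{more than }k\text{ conflicts})\le e^{-k+(e-1)k/8}\le e^{-3k/4}\le L^{-3}. \tag{9}$$
For the repair sampler, this also bounds the probability of more than $k$ broken pairs in the next input.

### C.3 The sketch

Identify $\mathcal S$ with distinct nonzero elements of a field $\mathbb F$ of size $2^s$, where $s=\lceil\log_2(V+1)\rceil$. Fix distinct $x_1,\dots,x_L\in\mathbb F$. Let $v\in\mathbb F^L$ contain the first call's predictions on $I$ and zeros elsewhere. Store
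$$\operatorname{Sk}(v)=\Big(\sum_{i=1}^Lv_i\,x_i^t\Big)_{t=0}^{4k-1}.$$
This takes $4ks\le12k\log V$ bits.

After the second call, form the corresponding vector $v'$ and compute $\operatorname{Sk}(v-v')$ by linearity. With exact predictions, $v_i\ne v_i'$ exactly when both $i$ and $i'$ belong to $I$. If there are at most $k$ conflicts, the difference has at most $2k$ nonzero entries.

Every set of at most $4k$ columns of the Vandermonde matrix $(x_i^t)$ is linearly independent. Thus $v-v'$ is the only vector with at most $2k$ nonzero entries that has this sketch. The sampler recovers it and releases its support. If no such vector exists, it proceeds arbitrarily.

### C.4 Approximate heads

Let $F_\alpha$ be the set of inputs on which (7) misreads at least one prediction. Since $V\mu(a)\ge L^{-2}$ for every $a$, the weight in (3) satisfies $\gamma\ge\rho L^{-2}\ge L^{-7/2}$ at every level used.

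The function $h^i_\alpha-\mu$ is at least $\gamma/2$ at the true prediction and nonpositive elsewhere. A misreading therefore requires $\|\hat h^i_\alpha-h^i_\alpha\|_1\ge\gamma/2$. By Pinsker's inequality, it contributes at least $L^{-7}/8$ to the sum in (1). Consequently,
$$q_\alpha(F_\alpha)\le8L^7\varepsilon. \tag{10}$$

For a single pair, retaining only clean bit pairs and rare replacement tokens gives
$$q_\alpha^{\rm pair}\ge(1-L^{-2})(1-2/V)^2\,Q^{\rm pair}_\rho.$$
Multiplying over the pairs and using $V\ge L\ge4$ yields $Q_\rho\le32q_\alpha$. Each ideal input of the cache sampler thus belongs to $F_\alpha$ with probability at most $256L^7\varepsilon\le256L^{-2}$.

For an ideal input of the repair sampler, every unbroken pair configuration has probability at most its $Q^{\rm pair}_\rho$-probability, because erasure leaves it unchanged. Every broken configuration has $q_\alpha^{\rm pair}$-probability at least $(\alpha/V)^2\ge V^{-6}$, since calls use $\alpha>L^{-2}$. On inputs with at most $k$ broken pairs, the ideal law is therefore at most $32V^{6k}q_\alpha$. By (9) and (10), the probability of $F_\alpha$ is at most
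$$L^{-3}+256V^{6k}L^7\varepsilon\le257L^{-2}.$$

*Proof of Proposition 4.* The actual initial law differs from the ideal one by at most $L\cdot L^{-3/2}$ in total variation. Couple the two runs until a prediction is misread or there are more than $k$ conflicts. A union bound along the ideal run shows that either event has total probability $O(J/L^2)=O(1/L)$.

At termination, a draw from $Q_\rho$ contains a rare token with probability at most $L\alpha\le1/L$. Conditional on containing none, it is uniform over sequences with all pairs valid. For the repair sampler, the state and its erased version coincide on this event. The uniform law on these sequences is within $1/(2L)$ of $q^\theta_0$. The total error is $L^{-1/2}+O(1/L)$. □

*Proof of Theorem 1(b).* Since $b\ge C\log L\log V$, at least one of $m$ and $\log(1/\varepsilon)$ is at least $b/3$. Take $k=\lfloor b/(45\log V)\rfloor\ge4\log L$. If $m\ge b/3$, use the cache sampler. Otherwise $\varepsilon\le V^{-15k}$, and the repair sampler applies. □

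## D Gaussian Targets

### D.1 The lower bound

*Proof of Theorem 5(a).* Write $L=3n$. Let $P_1,P_2,P_3$ be the projections onto three coordinate blocks of size $n$, all conjugated by one Haar-distributed orthogonal matrix $O$. Set $\Sigma=P_1+2P_2+3P_3$, and use zero as the default answer. For $L^{-1/2}\le\kappa\le1/120$, define
$$A_\tau=\Big\{u:\ \big|\|P_ju\|^2/n-(j+\tau)\big|\le\kappa(j+\tau)\ \text{ for }j=1,2,3\Big\},\qquad\phi(\tau,u)=\Big(\frac1{2+\tau}-\frac13\Big)_+.$$
Treat the output as level zero, so $A_\star=A_0$ and $D=1/6$. Put $\zeta=60\kappa$. We verify the hypotheses of Theorem 2 with
$$\Delta=7\sqrt\zeta,\qquad\eta=C_1e^{-L\kappa^2/C_1},$$
for an absolute constant $C_1$. Hypothesis (i) is chi-squared concentration.

**The unexplored directions.** In (iii), let $(\tau',Y)$ be generated from $U$ and $s_\tau(U)$. Decompose $Y=Y_\parallel+Y_\perp$, where $Y_\parallel$ is the projection onto their span.

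Condition on $O^\top U$, $U$, $s_\tau(U)$ and $(\tau',Y)$. The vector $O^\top U$ is independent of $O$ and determines $O^\top s_\tau(U)$. Under the conditioning, $O$ is therefore uniform among orthogonal matrices with prescribed action on the span of these two vectors. It follows that $O^\top Y_\parallel$ is fixed, while $O^\top Y_\perp$ is uniform on a sphere in a fixed subspace of codimension at most two.

The conditional mean of $\|P_jY_\perp\|^2$ is $(1/3+O(1/L))\|Y_\perp\|^2$, and that of $\langle P_jY_\parallel,Y_\perp\rangle$ is zero. Lévy's inequality says that a $1$-Lipschitz function on the unit sphere in dimension $L'$ deviates from its mean by more than $t$ with probability at most $2e^{-\Omega(L't^2)}$. Applying it to these two terms shows that, outside an event of probability $\eta$, we have $U\in A_\tau$ and
$$\Big|\|P_jY\|^2-\|P_jY_\parallel\|^2-\tfrac13\|Y_\perp\|^2\Big|\le\kappa\|Y\|^2,\qquad j=1,2,3. \tag{11}$$

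**The three variances.** Suppose that these conditions hold and a leap occurs. Then $\tau'<1$ and $Y\in A_{\tau'}$, so $\|Y\|^2\le18n$. Write
$$Y_\parallel=a_1U-a_2s_\tau(U),\qquad v_j=j+\tau,\qquad w=\|Y_\perp\|^2/L\ge0.$$
Since $P_jY_\parallel=(a_1+a_2/v_j)P_jU$, the quantity $\|P_jY_\parallel\|^2/n\le18$ is within a factor $1\pm\kappa$ of $(a_1v_j+a_2)^2/v_j$. The two therefore differ by at most $36\kappa$. Equation (11) contributes $18\kappa$, and typicality of $Y$ contributes $4\kappa$. Hence
$$\Big|\frac{(a_1v_j+a_2)^2}{v_j}-(j+\tau'-w)\Big|\le\zeta,\qquad j=1,2,3. \tag{12}$$

Put $z=2+\tau'-w+\zeta$. The case $j=1$ gives $z\ge1$. Convexity of $v\mapsto|a_1v+a_2|$ and (12) imply
$$2\sqrt{v_2(z-2\zeta)}\le\sqrt{(v_2-1)(z-1)}+\sqrt{(v_2+1)(z+1)}.$$
Divide by $\sqrt{v_2z}$ and set $x=1/v_2$, $y=1/z$. Then
$$2(1-2\zeta)\le\sqrt{(1-x)(1-y)}+\sqrt{(1+x)(1+y)}\le2-\tfrac12\big(\sqrt{1-x}-\sqrt{1-y}\big)^2\le2-\frac{(x-y)^2}{8}.$$
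Thus $|x-y|\le\sqrt{32\zeta}$. Because $w\ge0$,
$$\frac1{2+\tau'}\le y+\zeta\le\frac1{2+\tau}+7\sqrt\zeta.$$
This contradicts the leap and proves (iii).

For (ii), use the same argument with $Y_\parallel=0$. Equation (12) would then require $|j+\tau'-w|\le\zeta\le1/2$ for all three values of $j$, which is impossible.

**Parameters.** Take $\kappa=C_2\sqrt{b/L}$, with $C_2$ a sufficiently large constant. When $1\le N\le C^{-1}(L/b)^{1/4}$ and $C$ is large enough, we have $\kappa\le1/120$, $(N+1)\Delta<1/6$, and $\eta\le\beta\le(\varepsilon/2L)^2$.

Under $q_\tau$, the quantity $(1+\tau)\|s_\tau(U)\|^2$ is bounded by the squared norm of a standard Gaussian vector. By Cauchy–Schwarz, the constructed score has error at most $2L\sqrt\beta\le\varepsilon$. The event $A_0$ has target probability at least $1-\eta$ and output probability at most $\beta$. The total-variation error is therefore at least $1-\varepsilon$. □

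### D.2 The upper bound

*Proof of Theorem 5(b).* Set $T=L^6$. Suppose the register holds a vector $v$ with $\|v\|\le L$. Call the score at level $T$ and a fresh $G\sim\mathcal N(0,TI)$, store the answer, and call it again at $G+v$. With exact answers,
$$T^2\{s_T(G+v)-s_T(G)\}+Tv=T\Sigma(\Sigma+TI)^{-1}v,$$
which is within $9L^{-5}$ of $\Sigma v$.

Given $v$, each of the two inputs has law within $O(\|v\|/\sqrt T+\sqrt L/T)=O(L^{-2})$ of $q_T$ in total variation. Under $q_T$, the score error exceeds $L^{-17}$ with probability at most $\varepsilon L^{34}/T\le L^{-2}$. Two calls therefore compute $\Sigma v$ to error $O(L^{-5})$, except with probability $O(L^{-2})$. This remains true when stored vectors are rounded to $O(\log L)$ bits per entry, since their norms are polynomially bounded outside an event of probability $O(L^{-2})$.

Draw $g\sim\mathcal N(0,I)$, so that $\|g\|\le L/2$ except with exponentially small probability. The matrix $B=\frac23(\Sigma-2I)$ has norm at most $2/3$, and
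$$(\Sigma-\tfrac12I)^{1/2}g=\sqrt{\tfrac32}\sum_{j\ge0}\binom{1/2}{j}B^jg.$$
The coefficients have absolute value at most one. Compute $O(\log L)$ terms, storing only the current power, the partial sum and one score answer. Multiplication by $B$ contracts earlier errors, so the computed powers have norm at most $L$. The final error is $O(L^{-5}\log L)$, except with probability $O(L^{-2}\log L)$.

Finally, add independent $\mathcal N(0,\frac12I)$ noise. With the exact sum, the output would have law $\mathcal N(0,\Sigma)$. Shifting this last Gaussian by a vector $e$ changes its law by $O(\|e\|)$ in total variation, so the output error is $O(1/L)$. □
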